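# The Mean-field Limit of Noisy Normalized Steepest Descent Depends on Width Times Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean-field limit of noisy normalized steepest descent for two-layer networks with square loss, width $N$, step size $\eta$ and temperature $\lambda$. We first show that, under a Polyak–Łojasiewicz condition and below an explicit temperature, the limit fits the data exactly in finite time, without annealing. At finite width the loss then has exact order $(\eta+\lambda/N)^2$. Once the data are fitted, the formal Fokker–Planck equation no longer determines the motion. We identify the equation that replaces it and prove that it is well posed. Its drift averages the linear minimization oracle over the invariant law of an unadjusted Langevin chain with step size $N\eta$. As a consequence, for every norm in dimension at least two, a tanh network with two training points can have a continuum of mean-field limits as $N\to\infty$ and $\eta\to0$. Two of these limits move the same test prediction in opposite directions.

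## 1. Introduction

Normalized gradient descent, sign descent and the momentum-free form of Muon all replace a gradient by the output of a linear minimization oracle (LMO) [16].

**Definition 1 (LMO)** *For a norm $\|\cdot\|$ on $\mathbb R^d$, let $\mathrm{LMO}(g):=\arg\min_{\|v\|\le1}g\cdot v$. We write $\mathrm{lmo}$ for a Borel selection with $\mathrm{lmo}(0)=0$ and $\mathrm{lmo}(sg)=\mathrm{lmo}(g)$ for $s>0$.*

Wu, Liu, Suzuki and Cevher [20] recently gave a mean-field analysis of these methods. The algorithm in their main experiment, their Eq. (87), is
$$x^i_{k+1}=x^i_k+\eta\,\mathrm{lmo}\Big(\nabla\tfrac{\delta F}{\delta\mu}(\hat\mu_k)(x^i_k)\Big)+\sqrt{2\lambda\eta}\,\xi^i_k,\qquad \hat\mu_k=\frac1N\sum_{i=1}^N\delta_{x_k^i},\tag{1}$$
with independent standard Gaussian vectors $\xi_k^i$. A formal passage to $\eta\to0$ and $N\to\infty$ leads them to
$$\partial_t\mu_t+\nabla\cdot\Big(\mu_t\,\mathrm{lmo}\big(\nabla\tfrac{\delta F}{\delta\mu}(\mu_t)\big)\Big)=\lambda\Delta\mu_t.\tag{2}$$
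They prove an $O(\log^{-2}t)$ rate for Eq. (2) with annealed $\lambda$, assuming a Polyak–Łojasiewicz (PL) inequality, two trajectory conditions and the existence of a solution.

For unnormalized descent such a passage is justified, since the errors due to width and to step size vanish separately [13, 19]. The LMO, however, is discontinuous at a vanishing gradient. When the network fits its data, all neurons are at this discontinuity at once. We therefore ask:

*What does a wide network trained by Eq. (1) do once it has fitted the data?*

We give three results. Related work is discussed in Sec. A.

- **Exact fit at positive temperature.** An explicit margin decides whether the loss can remain zero despite the noise (Thm. 2). Under the PL inequality of [20], the $\log^{-2}t$ rate improves to finite time for square loss, and the finite-width loss has order $(\eta+\lambda/N)^2$ (Thm. 4).
- **The limit after the fit.** If $N\eta\to\beta\in[0,\infty)$, the network then follows a well-posed averaged equation indexed by $\beta$ (Thm. 5 and Cor. 6).
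- **The index matters.** For every norm, different values of $\beta$ can give different predictions (Thm. 7).

## 2. Notation

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the dual of $\|\cdot\|$, and $\langle x\rangle=\sqrt{1+|x|^2}$. The set $\mathcal P_p$ consists of the probability measures on $\mathbb R^d$ with finite $p$-th moment. It carries the Wasserstein distance $W_1$. Throughout, $\lambda\in(0,1]$.

The map $h:\mathbb R^d\to\mathbb R^n$ lists the outputs of a neuron on the $n$ training inputs, for example $h_j(x)=\sigma(x\cdot z_j)$. Its Jacobian is $J(x)\in\mathbb R^{n\times d}$. Given labels $y\in\mathbb R^n$, set
$$r(\mu)=\int h\,d\mu-y,\qquad F(\mu)=\tfrac12|r(\mu)|^2,\qquad b(x,\theta)=\mathrm{lmo}(J(x)^\top\theta).$$
The drift in Eq. (1) is thus $b(x_k^i,\hat r_k)$, where $\hat r_k=r(\hat\mu_k)$. We also define
$$\Psi_\mu(\theta)=\int\big(\|J^\top\theta\|_*-\lambda\,\theta\cdot\Delta h\big)d\mu,\qquad \gamma(\mu)=\min_{|\theta|=1}\Psi_\mu(\theta),$$
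$$u_\mu(\theta)=\int\big(J\,b(\cdot,\theta)+\lambda\Delta h\big)d\mu,\qquad K_\mu=\int JJ^\top d\mu .$$
The function $\Psi_\mu$ is convex and positively homogeneous. We call $\gamma(\mu)$ the *margin*. It is positive when, in every direction, unit-speed neurons can move the residual faster than the noise does.

Unless stated otherwise, the $x_0^i$ are i.i.d. with law $\mu_0\in\mathcal P_2$. Let $k(t)=\lfloor t/\eta\rfloor$, and realize $\sqrt\eta\,\xi^i_k$ as increments of Brownian motions $W^i$. We denote by $\mu^N_t$ the empirical measure of
$$X_t^i=x_0^i+\int_0^tb(x^i_{k(s)},\hat r_{k(s)})\,ds+\sqrt{2\lambda}\,W^i_t,$$
so that $\mu^N_{k\eta}=\hat\mu_k$. Expectation given the first $k$ steps is written $\mathbb E_k$.

## 3. LMO flow at positive temperature

**Assumption 1** *The map $h$ is $C^3$, with bounded derivatives of orders one to three. The map $b$ is continuous at Lebesgue-almost every $(x,\theta)$.*

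**Remark:** The second condition is automatic for analytic $h$ and the usual $\ell_2$, $\ell_\infty$ and spectral oracles. Off a closed null set, the rank and the zero pattern of $J(x)^\top\theta$ are constant, and $b$ is continuous there. Hence Asm 1 covers tanh networks on any finite dataset.

A *controlled curve* is a continuous path in $\mathcal P_1$, together with a Borel field $v$, that solves in distributions
$$\partial_t\mu_t+\nabla\cdot(\mu_tv_t)=\lambda\Delta\mu_t,\qquad\|v_t(x)\|\le1.\tag{3}$$
We write $r_t=r(\mu_t)$. The curve is a *relaxed solution* if $v_t(x)\in\mathrm{LMO}(J(x)^\top r_t)$ for $dt\,d\mu_t$-almost every $(t,x)$. This places no constraint on $v_t$ when $r_t=0$.

**Theorem 2** *Under Asm 1, let $N\to\infty$ and $\eta\to0$ along any sequence. For every $T$, the paths $\mu^N$ are tight in $C([0,T];\mathcal P_1)$, and every limit in distribution is almost surely a relaxed solution starting at $\mu_0$. Every relaxed solution has the following properties.*

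*(i) If $\gamma(\mu_s)\ge0$ on $[t_0,t]$, then $|r_t|\le\max\{|r_{t_0}|-\int_{t_0}^t\gamma(\mu_s)\,ds,\ 0\}$.*

*(ii) For almost every $t$ with $r_t=0$, we have $\gamma(\mu_t)\ge0$.*

The proof is in Sec. B. By (i), a positive margin drives the loss to zero and holds it there. By (ii), a negative margin does not allow an exact fit to persist. For bounds that hold at all times we use a second assumption.

**Assumption 2 (Uniform margin)** $\gamma_0:=\inf_\mu\gamma(\mu)>0$.

**Proposition 1** Let Asm 1 hold and let $y$ be interior to the convex hull of $h(\mathbb R^d)$. Suppose that the PL inequality [20, Asm 8] holds, that is, $\int\|J^\top r(\mu)\|_*^2\,d\mu\ge2\alpha F(\mu)$ for all $\mu$. Then $\gamma_0\ge\sqrt\alpha-\lambda\sup|\Delta h|$.

In this setting, any fixed $\lambda<\sqrt\alpha/\sup|\Delta h|$ gives $F(\mu_t)=0$ for all $t\ge|r_0|/\gamma_0$.

Asm 2 holds for small $\lambda$ when the inputs are linearly independent and $\inf\sigma'>0$. It forces $n\le d$, and among our theorems only Thm. 4 uses it. The margin can also be positive when $n>d$. For tanh and nonzero inputs with $z_j\ne\pm z_l$, the functions $1,h_1,\dots,h_n$ are linearly independent [18]. So $\gamma(\mu_0)>0$ if $\mu_0$ has full support and $\lambda$ is small. The margin then stays positive for a positive time (Lemmas 1 and 2), and the fit occurs whenever $|r_0|$ is small enough.

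**Remark 3** *Suppose that $r_\tau=0$, $\gamma(\mu_\tau)>0$ and $\int\Delta h\,d\mu_\tau\ne0$. Then Eq. (2) has no solution beyond time $\tau$. A solution would keep $r_t=0$ for a while by (i). Its drift would then be $\mathrm{lmo}(0)=0$, giving $\dot r_t=\lambda\int\Delta h\,d\mu_t\neq0$.*

## 4. Discrete time analysis

### 4.1. The loss at finite width

**Theorem 4** *Under Asm. 1 and 2, there are $c,C,\eta_0>0$, depending only on $h$, $\|\cdot\|$ and $\gamma_0$, with the following property. For any $N$, any $\eta\le\eta_0$, any deterministic initialization and any $k\ge1$ with $k\eta\ge2|\hat r_0|/\gamma_0$,*
$$\mathbb E F(\hat\mu_k)\le C\Big(\eta+\frac\lambda N\Big)^2 .$$
*Moreover, whenever $m\eta\ge C(\eta+\lambda/N)$,*
$$\frac1m\sum_{l=k}^{k+m-1}\mathbb EF(\hat\mu_l)\ge c\Big(\eta+\frac\lambda N\Big)^2 .$$

The proof is in Sec. C. For $\eta\le1/N$ the loss is $O(N^{-2})$, uniformly in time. In comparison, $N$ independent neurons drawn from a law that fits the data have expected loss $\operatorname{tr}\mathrm{Cov}(h)/(2N)$.

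### 4.2. The limit after the fit

A residual of size $1/N$ vanishes in the limit, but the LMO still responds to its direction. We therefore follow $R=N\hat r$. For a frozen $\mu$ with $\gamma(\mu)>0$, define the *fast process* on $\mathbb R^n$ by
$$\begin{aligned}R_{k+1}&=R_k+\beta\,u_\mu(R_k)+\sqrt{2\lambda\beta}\,K_\mu^{1/2}\zeta_k&&\text{if }\beta>0,\\ dR_s&=u_\mu(R_s)\,ds+\sqrt{2\lambda}\,K_\mu^{1/2}dW_s&&\text{if }\beta=0,\end{aligned}\tag{4}$$
with independent standard Gaussian vectors $\zeta_k$. Since $u_\mu=-\nabla\Psi_\mu$ almost everywhere, the first line is an unadjusted Langevin chain with step size $\beta$ and anisotropic noise. The fast process has a unique invariant law $\pi_\mu^\beta$ (Lemma 5). The *averaged equation* is
$$\partial_t\mu_t+\nabla\cdot\big(\mu_t\,\bar b^\beta_{\mu_t}\big)=\lambda\Delta\mu_t,\qquad \bar b_\mu^\beta(x):=\int\mathrm{lmo}(J(x)^\top R)\,\pi^\beta_\mu(dR).\tag{5}$$

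**Theorem 5** *Under Asm 1, let $N\to\infty$ and $N\eta\to\beta\in[0,\infty)$. Almost surely, every limit in Thm. 2 is a relaxed solution with $v_t=\bar b^\beta_{\mu_t}$ for almost every $t$ such that $r_t=0$ and $\gamma(\mu_t)>0$.*

**Corollary 6** *In the setting of Thm. 5, the following hold.*

*(a) Let $r(\mu_0)=0$ and $\gamma(\mu_0)>0$. Then Eq. (5) has a unique maximal solution of positive margin, defined on an interval $[0,T^\star)$. If $T^\star<\infty$, the margin tends to zero at $T^\star$. The paths $\mu^N$ converge to this solution in probability, locally uniformly on $[0,T^\star)$.*

*(b) Let $\|\cdot\|_*$ be $C^2$ away from the origin and let $\mu_0$ have all exponential moments. Suppose that $\gamma>0$ on $\mathcal P_1$ and that $|J(x)^\top\theta|\ge e^{-C\langle x\rangle}|\theta|$. Then, for any labels, $\mu^N$ converges in probability to a deterministic path, locally uniformly on $[0,\infty)$. This path follows Eq. (2) while its loss is positive and Eq. (5) afterwards.*

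Both proofs are in Sec. D. Part (b) covers normalized gradient descent on tanh networks with linearly independent inputs, Gaussian initialization and small $\lambda$. Indeed, in that case $|J^\top\theta|\ge c\sum_j|\theta_j|\sigma'(x\cdot z_j)$ and $|\sigma''|\le2\sigma'$.

### 4.3. Dependence on width times step size

Stationarity gives $\int u_\mu\,d\pi^\beta_\mu=0$. For $n=1$ this identity determines the law of $\operatorname{sgn}R$, so Eq. (5) does not depend on $\beta$. With two training points it can.

**Theorem 7** *Fix $d\ge2$, any norm on $\mathbb R^d$, any $\lambda\in(0,1]$, and $\sigma=\tanh$. There exist training inputs $z_1,z_2$ satisfying Asm 1, numbers $t_*,\beta_*>0$, and a nonempty open set of pairs $(\mu_0,y)$ for which the following holds. Let $z=(z_1+z_2)/2$ and $f_t=\int\sigma(x\cdot z)\,d\mu_t$. Every limit of $\mu^N$ almost surely has $F(\mu_{t_*})=0$, and*
$$f_{t_*}>f_0\quad\text{if }N\eta\to0,\qquad\qquad f_{t_*}<f_0\quad\text{if }N\eta\to\beta_* .$$
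*The open set contains pairs with $r(\mu_0)=0$. For these, the limit on $[0,t_*]$ is deterministic for each $\beta$, and $f_{t_*}$ is a continuous, nonconstant function of $\beta\in[0,\infty)$.*

The proof is in Sec. E. Bounded values of $N\eta$ occur in the experiments of [20], where width $100$ and step sizes $10^{-4}$ and $10^{-2}$ appear.

## 5. Conclusion

Normalization lets a noisy wide network fit its data exactly in the limit. After the fit, the neurons are steered by the direction of a residual of size $1/N$. The law of that direction depends on $N\eta$, and so can the learned predictor.

Our results concern square loss on a finite sample. We leave open the selected drift when $N\eta\to\infty$, uniqueness before the fit for nonsmooth norms, uniqueness after the margin vanishes, and the long-time behavior of Eq. (5).

## Contents of the Appendix

- Sec. A discusses related work.
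- Sec. B proves Thm. 2 and Prop. 1.
- Sec. C proves Thm. 4.
- Sec. D proves Thm. 5 and Cor. 6.
- Sec. E proves Thm. 7.

Asm 1 is in force throughout. Constants $c,C>0$ may change between lines and never depend on $N$ or $\eta$.

## Appendix A. Further detail on related work

### A.1. Mean-field limits

The closest work is [20], from which we take Eqs. (1) and (2). Its finite-time theorems concern two other flows: one without noise, and one with the score $\nabla\log\mu_t$ inside the oracle.

Mustafi et al. [14] prove propagation of chaos for a smoothed Muon map, with constants that deteriorate as the smoothing is removed. Peyré [17] studies a spectral flow whose velocity retains a factor of the gradient norm. For SGD, De Bortoli et al. [5] find a second mean-field regime when the step size, in our normalization, does not vanish. All the limits in Thm. 7 have $\eta\to0$.

The particle errors in [15, 19, 20] are $O(1/N)$. They concern the entropy-regularized objective, whereas Thm. 4 concerns the training loss.

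### A.2. Sliding motion and averaging

Motion along a discontinuity is classical for ordinary differential equations [7], and small-noise limits are known to be Filippov solutions [3]. Thm. 2 is a mean-field counterpart of this. In codimension two, the sliding velocity is known to be sensitive to how the system is perturbed, for instance by noise or by discretization [6, 11]. In our setting the noise on each neuron does not vanish, and the small parameter comes from the width.

Averaging the oscillations of an optimizer also underlies work on the edge of stability [2, 4]. Our proofs use the occupation-measure method of Kurtz [12] and Hunt and Kurtz [10], and an exponential drift argument in the style of Hajek [9].

## Appendix B. Proofs for the LMO flow

### B.1. Auxiliary lemmas

**Lemma 1** (a) Let $\|v\|\le1$ and $u=\int(Jv+\lambda\Delta h)\,d\mu$. Then $-\theta\cdot u\le\Psi_\mu(\theta)$ for all $\theta$, with equality if $v\in\mathrm{LMO}(J^\top\theta)$ $\mu$-a.e. In particular,
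$$-u_\mu(\theta)\in\partial\Psi_\mu(\theta),\qquad\theta\cdot u_\mu(\theta)\le-\gamma(\mu)|\theta|.$$
(b) The quantities $r(\mu)$, $K_\mu$, $\gamma(\mu)$ and $\Psi_\mu(\theta)$ are $W_1$-Lipschitz in $\mu$, uniformly over $|\theta|\le1$.

(c) If $\gamma(\mu)>0$, then $K_\mu\succeq c\,\gamma(\mu)^2I$.

**Proof** Part (a) follows from the definition of the dual norm. In (b), all integrands are Lipschitz. For (c), a unit vector $\theta$ satisfies
$$\gamma(\mu)\le\tfrac12\big(\Psi_\mu(\theta)+\Psi_\mu(-\theta)\big)=\int\|J^\top\theta\|_*\,d\mu\le C(\theta^\top K_\mu\theta)^{1/2}.\qquad\blacksquare$$

**Lemma 2** Along a controlled curve, $\mu_t$ has a density for $t>0$, and $W_1(\mu_t,\mu_0)\le C(t+\sqrt t)$. Finite exponential moments stay locally bounded in time. If $\varphi$ has bounded continuous first and second derivatives, then $\int\varphi\,d\mu_t$ is Lipschitz in $t$, with derivative $\int(v_t\cdot\nabla\varphi+\lambda\Delta\varphi)\,d\mu_t$. Two controlled curves with the same initial law satisfy
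$$\|\mu_t-\mu_t'\|_{\rm TV}\le C\int_0^t\frac{\|\mu_s-\mu'_s\|_{\rm TV}+\int|v_s-v_s'|\,d\mu_s}{\sqrt{t-s}}\,ds.\tag{6}$$

**Proof** The derivative formula follows from Eq. (3) by a cutoff. Let $G_t$ be the density of $\mathcal N(0,2\lambda tI)$. Testing Eq. (3) against $G_{t-s}*\varphi$ gives Duhamel's formula
$$\mu_t=G_t*\mu_0-\int_0^t\nabla\cdot\big(G_{t-s}*(v_s\mu_s)\big)\,ds.\tag{7}$$
Since $\|\nabla G_t\|_{L^1}\le Ct^{-1/2}$, this yields the density and Eq. (6). Integrating a 1-Lipschitz function against Eq. (7) yields the $W_1$ bound.

Finally, $\varphi_m=(m^{-1}+e^{-a\langle x\rangle})^{-1}$ satisfies $|\nabla\varphi_m|+|\Delta\varphi_m|\le C_a\varphi_m$. Apply Gronwall's lemma and let $m\to\infty$ to bound the exponential moments. ∎

Eqs. (6) and (7) hold equally for any constant positive definite diffusion matrix. We will combine them with the *singular Gronwall lemma*: if $D\ge0$ is bounded and $D(t)\le A+C\int_0^t(t-s)^{-1/2}D(s)\,ds$ on $[0,T]$, then $D\le C'A$.

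### B.2. Proof of Thm. 2

The drift is bounded, so $\mathbb E\,W_1(\mu^N_t,\mu^N_s)^4\le C|t-s|^2$ and $\mathbb E\int|x|^2d\mu^N_t\le C$ on $[0,T]$. Sublevel sets of the second moment are compact in $\mathcal P_1$. Kolmogorov's criterion therefore gives tightness.

Let $R_k=N\hat r_k$ and $\hat u_k=u_{\hat\mu_k}(\hat r_k)$. Define the random measures
$$\Lambda^N=dt\,\hat\mu_{k(t)}(dx)\,\delta_{b(x,\hat r_{k(t)})}(dw),\qquad\Gamma^N=dt\,\delta_{(R_{k(t)},\hat u_{k(t)})}(dR,du).$$
The $\Lambda^N$ are tight by the moment bound. The $\Gamma^N$, needed in Sec. D, are tight if we let $R$ range over the one-point compactification of $\mathbb R^n$. Both are functions of the path $\mu^N$. Passing to a subsequence and using Skorokhod's representation, we may assume that
$$(\mu^N,\Lambda^N,\Gamma^N)\to(\mu,\Lambda,\Gamma)\quad\text{almost surely}.\tag{8}$$
The limit starts at $\mu_0$ by the law of large numbers. The $(t,x)$-marginal of $\Lambda$ is $dt\,\mu_t(dx)$. Let $v_t(x)$ be the conditional mean of $w$ under $\Lambda$.

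For $\varphi\in C_c^\infty((0,T)\times\mathbb R^d)$, Itô's formula gives
$$\mathbb E\Big|\int(\partial_t\varphi+w\cdot\nabla\varphi+\lambda\Delta\varphi)\,d\Lambda^N\Big|\le C(N^{-1/2}+\eta^{1/2}).$$
The first term bounds the martingale. The second bounds the effect of replacing $X^i_t$ by $x^i_{k(t)}$. Hence Eq. (3) holds.

Next, $w\cdot J^\top\hat r_{k(t)}+\|J^\top\hat r_{k(t)}\|_*$ vanishes $\Lambda^N$-a.e., and $\hat r_{k(t)}\to r_t$ uniformly. So the nonnegative function $w\cdot J^\top r_t+\|J^\top r_t\|_*$ has zero integral under $\Lambda$. Thus $\mu$ is a relaxed solution.

For any relaxed solution, Lemma 2 gives $\dot r_t=\int(Jv_t+\lambda\Delta h)\,d\mu_t$. By Lemma 1(a), almost everywhere on $\{r_t\ne0\}$,
$$\tfrac{d}{dt}|r_t|=-\Psi_{\mu_t}(r_t/|r_t|)\le-\gamma(\mu_t).$$
Almost everywhere on $\{r_t=0\}$ we have $\dot r_t=0$. In the setting of (i), $|r|$ is therefore nonincreasing on $[t_0,t]$. If $r_t\neq0$, the display holds on that whole interval, which proves (i). Where $\dot r_t=0$, Lemma 1(a) gives $\Psi_{\mu_t}\ge0$, which proves (ii). ∎

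### B.3. Proof of Prop. 1

Let $H$ be the convex hull of $h(\mathbb R^d)$. We first show that $H=\mathbb R^n$.

Otherwise, let $p$ be a boundary point of $H$ nearest to $y$, and put $\theta=p-y\ne0$. The supporting hyperplane at $p$ has normal $\theta$, so $\phi=\theta\cdot(p-h)$ is nonnegative. A nonnegative function with bounded Hessian satisfies $|\nabla\phi|^2\le C\phi$. Choose finitely supported $\mu_m$ with $r(\mu_m)\to\theta$. Then
$$\int|J^\top\theta|^2d\mu_m\le C\int\phi\,d\mu_m\to0.$$
Since $J$ is bounded and $F(\mu_m)\to|\theta|^2/2$, this contradicts the PL inequality.

Now fix $x$ and $\theta$. Because $H=\mathbb R^n$, for each $s\in(0,1)$ some mixture $(1-s)\delta_x+s\nu$ has residual $\theta$. Applying the PL inequality to it and letting $s\to0$ gives $\|J(x)^\top\theta\|_*\ge\sqrt\alpha\,|\theta|$. The claim follows. ∎

## Appendix C. Proof for the finite-width loss

In this section $\varepsilon=\eta+\lambda/N$, and the constants do not depend on $\lambda$.

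### C.1. Auxiliary lemmas

**Lemma 3 (One step)** For $\eta\le1$, the increment $D_k=\hat r_{k+1}-\hat r_k$ satisfies
$$D_k=\eta\hat u_k+\frac{\sqrt{2\lambda\eta}}N\sum_iJ(x^i_k)\xi^i_k+e_k,$$
where $|\mathbb E_ke_k|\le C\eta^{3/2}$ and $\mathbb E_k|e_k-\mathbb E_ke_k|^2\le C\lambda\eta^2/N$. The middle term is conditionally Gaussian with covariance $2\lambda\eta K_{\hat\mu_k}/N$. In particular, $\mathbb E_k|D_k|^2\le C\eta\varepsilon$.

**Proof** The error $e_k$ is the average of $N$ conditionally independent terms of the form
$$h(x+\delta)-h(x)-J(x)\delta-\lambda\eta\Delta h(x),\qquad\delta=\eta b+\sqrt{2\lambda\eta}\,\xi.$$
Each has mean $O(\eta^{3/2})$ by Taylor's formula. By the Gaussian Poincaré inequality, each has variance at most $C\lambda\eta\,\mathbb E|J(x+\delta)-J(x)|^2\le C\lambda\eta^2$. ∎

**Lemma 4 (Localized bound)** Let $g>0$. There are $c,C,\eta_0>0$, depending only on $g$, $h$ and $\|\cdot\|$, such that for $\eta\le\eta_0$ and $(k-j)\eta\ge2|\hat r_j|/g$,
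$$\mathbb E_j\Big[\mathbf 1\{\gamma(\hat\mu_l)\ge g\text{ for }j\le l<k\}\;e^{c|\hat r_k|/\varepsilon}\Big]\le C.$$

**Proof** Let $U_l=(|\hat r_l|^2+\varepsilon^2)^{1/2}$, and suppose that $\gamma(\hat\mu_l)\ge g$. For small $\eta_0$, Lemmas 1 and 3 give $\hat r_l\cdot\mathbb E_lD_l\le-\frac34g\eta|\hat r_l|$. By concavity of the square root and $|\hat r_l|\ge U_l-\varepsilon$,
$$\mathbb E_lU_{l+1}\le U_l+\frac{2\hat r_l\cdot\mathbb E_lD_l+\mathbb E_l|D_l|^2}{2U_l}\le U_l-\tfrac34g\eta+\frac{C_1\eta\varepsilon}{U_l}.$$
As a function of $(\xi^i_l)_{i\le N}$, the variable $U_{l+1}$ is Lipschitz with constant $B\sqrt{2\lambda\eta/N}$, where $B=\sup|J|$. Put $c=g/(8B^2)$ and $a=c/\varepsilon$. Gaussian concentration gives
$$\mathbb E_le^{aU_{l+1}}\le\exp\big(a\,\mathbb E_lU_{l+1}+a^2B^2\eta\varepsilon\big)\le\exp\Big(aU_l-a\eta\Big(\frac{5g}8-\frac{C_1\varepsilon}{U_l}\Big)\Big).$$
If $U_l\ge8C_1\varepsilon/g$, the inner bracket is at least $g/2$. Otherwise $aU_l\le C$, and we use $a\eta\le c$ and $\varepsilon\le U_l$. In both cases,
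$$\mathbb E_le^{aU_{l+1}}\le e^{-a\eta g/2}e^{aU_l}+Ca\eta.$$
Iterating with the indicators bounds the expectation in the lemma by
$$e^{a(U_j-g(k-j)\eta/2)}+\frac{Ca\eta}{1-e^{-a\eta g/2}}\le e^c+C.\qquad\blacksquare$$

### C.2. Proof of Thm. 4

The upper bound is Lemma 4 with $j=0$ and $g=\gamma_0$.

For the lower bound, Lemma 1(c) applied to Dirac masses shows that $J$ has rank $n$ everywhere. Configurations with zero residual thus form a null set, and $\hat r_l\neq0$ almost surely for $l\ge1$. Lemma 1 now gives $|\hat u_l|\ge\gamma_0$ and $\operatorname{tr}K_{\hat\mu_l}\ge c$.

For small $\eta_0$, Lemma 3 then shows that the conditional mean of $D_l$ has length between $c\eta$ and $C\eta$, and that its conditional variance is at least $c\lambda\eta/N$. Therefore
$$\mathbb E|\hat r_{l+1}|^2-\mathbb E|\hat r_l|^2\ge c\,\eta\varepsilon-C\eta\,\mathbb E|\hat r_l|.$$
Sum over $k\le l<k+m$ and use $\mathbb E|\hat r_{k+m}|^2\le C\varepsilon^2$. This gives
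$$\frac1m\sum_{l=k}^{k+m-1}\mathbb E|\hat r_l|\ge c\,\varepsilon-\frac{C\varepsilon^2}{m\eta}.$$
The right side is at least $c\varepsilon/2$ once $m\eta/\varepsilon$ is large enough. Jensen's inequality finishes the proof. ∎

## Appendix D. Proofs for the averaged equation

### D.1. The fast process

Let $\mathcal C_g$ be the set of pairs $(u,K)$, with $u:\mathbb R^n\to\mathbb R^n$ Borel and $K$ symmetric, such that
$$|u|\le1/g,\qquad R\cdot u(R)\le-g|R|,\qquad gI\preceq K\preceq I/g.$$
By Lemma 1, the pairs $(u_\mu,K_\mu)$ with $\gamma(\mu)$ bounded away from zero lie in a common $\mathcal C_g$.

**Lemma 5** Fix $\beta\ge0$ and $g>0$. For $(u,K)\in\mathcal C_g$, the process in Eq. (4) with these coefficients has a unique invariant law $\pi$, and $\pi$ has a density. There are $a,C>0$, uniform over $\mathcal C_g$, such that $V(R)=e^{a\langle R\rangle}$ satisfies $\int V\,d\pi\le C$, and any two pairs satisfy
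$$\|\pi-\pi'\|_{\rm TV}\le C\Big(|K-K'|+\int|u-u'|\,V\,d\pi'\Big).\tag{9}$$

**Proof** Let $P$ be the one-step kernel if $\beta>0$. If $\beta=0$, the diffusion is well posed in law by Girsanov's theorem, and we let $P$ be its time-one kernel.

We use Harris' theorem in the following form [8]. Suppose that $PV\le\rho V+C$ with $\rho<1$. Suppose also that, on each sublevel set of $V$, the measures $P(R,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique invariant law, and for some $\delta>0$ it is a strict contraction on probability measures in the distance $\int(1+\delta V)\,d|\nu-\nu'|$. Both $\delta$ and the contraction factor depend only on the constants in the two hypotheses.

For $\beta>0$, concavity and Gaussian concentration, as in Lemma 4, give
$$PV\le V\exp\big(-a\beta g+Ca/\langle R\rangle+Ca^2\big).$$
For $\beta=0$, the generator applied to $V$ is at most $(-ag+Ca/\langle R\rangle+Ca^2)V$. For small $a$, both bounds imply $PV\le\rho V+C$, and hence $\int V\,d\pi\le C$.

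The minorization is immediate for Gaussian kernels. For $\beta=0$ it follows from Aronson's bound [1]: the time-one density is at least $ce^{-C|R-R'|^2}$, with constants depending only on the dimension, the ellipticity and $\sup|u|$.

Harris' theorem therefore applies uniformly over $\mathcal C_g$. For $\beta=0$, uniqueness makes $\pi$ invariant at all times, since the semigroup commutes with $P$. The law $\pi$ has a density because each $P(R,\cdot)$ does. The contraction gives
$$\|\pi-\pi'\|_{\rm TV}\le C\int V\,d|\pi'P-\pi'P'|.$$
It remains to bound this integral by $CA$, where $A$ is the bracket in Eq. (9).

For $\beta>0$, differentiate the Gaussian density in its mean and covariance, and use $V(R+z)\le V(R)e^{a|z|}$. This gives
$$\int V\,d|P(R,\cdot)-P'(R,\cdot)|\le C\big(|K-K'|+|u(R)-u'(R)|\big)V(R),$$
which we integrate against $\pi'$.

For $\beta=0$, let $G^K_t$ be the density of $\mathcal N(0,2\lambda tK)$. For $t\le1$ and $j\in\{0,1\}$,
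$$\int e^{a|z|}|\nabla^jG_t^K|\le Ct^{-j/2},\qquad\int e^{a|z|}|\nabla^j(G^K_t-G_t^{K'})|\le C|K-K'|\,t^{-j/2}.$$
Let $p_t$ be the law of the $(u,K)$ diffusion started from $\pi'$. The function $D(t)=\int V\,d|p_t-\pi'|$ is bounded by the generator estimate. Subtracting the formulas (7) for $p_t$ and for the constant curve $\pi'$ gives
$$D(t)\le CA+C\int_0^t(t-s)^{-1/2}D(s)\,ds.$$
Hence $D(1)\le CA$. ∎

### D.2. Proof of Thm. 5

We work with the convergence (8), and write $\Gamma=dt\,\Gamma_t$ and $\beta_N=N\eta$. Let $\pi_t$ be the $R$-marginal of $\Gamma_t$, and let
$$\mathcal T=\{t\in(0,T):r_t=0,\ \gamma(\mu_t)>0\}.$$
By Thm. 2(i), each $t\in\mathcal T$ has a right neighborhood in $\mathcal T$. So all but countably many points of $\mathcal T$ are interior.

**Step 1: no mass at infinity.** Fix rationals $g>0$ and $t_1<t_2<t_3$. Let $E$ be the event that $r_{t_1}=0$ and $\gamma(\mu_t)>g$ on $[t_1,t_3]$. With $j=\lceil t_1/\eta\rceil$, let $E_N$ be the event that
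$$|\hat r_j|\le g\eta\,(k(t_2)-j)/2\qquad\text{and}\qquad\gamma(\hat\mu_l)\ge g\ \text{ for }j\le l\le k(t_3).$$
On $E$, the event $E_N$ holds for all large $N$. For $k(t_2)\le k\le k(t_3)$, Lemma 4 gives $\mathbb E[\mathbf 1_{E_N}|R_k|]\le C(\beta_N+\lambda)$. By lower semicontinuity and Fatou's lemma,
$$\mathbb E\Big[\mathbf 1_E\int_{t_2}^{t_3}\!\int|R|\,d\pi_t\,dt\Big]<\infty.$$
Taking the union over the rationals, we conclude that almost surely $\pi_t(\mathbb R^n)=1$ for a.e. $t\in\mathcal T$.

**Step 2: stationarity.** For $f\in C_c^\infty(\mathbb R^n)$, define
$$\mathcal Af(R,u,K)=\begin{cases}\beta^{-1}\big(\mathbb Ef(R+\beta u+\sqrt{2\lambda\beta}K^{1/2}\zeta)-f(R)\big),&\beta>0,\\ u\cdot\nabla f(R)+\lambda\operatorname{tr}(K\nabla^2f(R)),&\beta=0.\end{cases}$$
By Lemma 3, $R_{k+1}-R_k$ is the sum of $\beta_N\hat u_k$, a centered Gaussian with covariance $2\lambda\beta_NK_{\hat\mu_k}$, and $Ne_k$. The last term satisfies $\mathbb E_k|Ne_k|^2\le C\beta_N^2\varepsilon$, and $\varepsilon\to0$. Using Taylor's formula when $\beta=0$, we obtain, with a uniform error,
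$$\beta_N^{-1}\,\mathbb E_k[f(R_{k+1})-f(R_k)]=\mathcal Af(R_k,\hat u_k,K_{\hat\mu_k})+o(1).$$

Let $\chi\in C^1([0,T])$. Summation by parts shows that
$$\frac1N\sum_{k<k(T)}\chi(k\eta)\big(f(R_{k+1})-f(R_k)\big)=O(1/N).$$
The martingale part of this sum has variance at most $CN^{-2}\eta^{-1}\beta_N=C/N$. Since $1/N=\eta/\beta_N$, it follows that
$$\int\chi(t)\,\mathcal Af(R,u,K_{\hat\mu_{k(t)}})\,d\Gamma^N\to0\quad\text{in probability}.$$
The function $\mathcal Af$ is continuous and vanishes as $|R|\to\infty$, so we may pass to the limit. Using countable dense families of $f$ and $\chi$, we find that almost surely, for a.e. $t$,
$$\int\mathcal Af(R,u,K_{\mu_t})\,\Gamma_t(dR,du)=0\quad\text{for all }f.\tag{10}$$

**Step 3: identification of $\pi_t$.** We have $-\hat u_k\in\partial\Psi_{\hat\mu_k}(R_k)$, and the subgradient inequality passes to limits by Lemma 1(b). So $-u\in\partial\Psi_{\mu_t}(R)$ holds $\Gamma_t$-a.s. for a.e. $t\in\mathcal T$.

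For such $t$ the matrix $K_{\mu_t}$ is positive definite, and we claim that $\pi_t$ has a density. If $\beta>0$, Eq. (10) expresses $\pi_t$ as a mixture of nondegenerate Gaussians. If $\beta=0$, it says that $\pi_t$ is stationary for a Fokker–Planck equation with the bounded drift $\mathbb E_{\Gamma_t}[u\mid R]$, and Eq. (7) applies.

A convex function is differentiable almost everywhere, so $u=u_{\mu_t}(R)$ holds $\Gamma_t$-a.s. Now Eq. (10) says that $\pi_t$ is invariant for Eq. (4). For $\beta=0$ this uses uniqueness for the linear Fokker–Planck equation, which follows from Eq. (6). By Lemma 5, $\pi_t=\pi^\beta_{\mu_t}$.

**Step 4: identification of the drift.** Since $\mu^N\to\mu$ uniformly in time,
$$dt\,\hat\mu_{k(t)}(dx)\,\delta_{R_{k(t)}}(dR)\to dt\,\mu_t(dx)\,\pi_t(dR)\quad\text{weakly}.$$
For a.e. $t\in\mathcal T$, both $\mu_t$ and $\pi_t$ have densities. By Asm 1, their product does not charge the discontinuities of $b$. Also $b(x,\hat r_k)=b(x,R_k)$ by scale invariance. So for continuous $\varphi$ with compact support in $(\operatorname{int}\mathcal T)\times\mathbb R^d$,
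$$\iint\varphi\,v_t\,d\mu_t\,dt=\lim_N\int\varphi\,w\,d\Lambda^N=\iint\varphi\,\bar b^\beta_{\mu_t}\,d\mu_t\,dt.\qquad\blacksquare$$

### D.3. Proof of Cor. 6

We have $\sup_R|u_\mu-u_{\mu'}|+|K_\mu-K_{\mu'}|\le C\|\mu-\mu'\|_{\rm TV}$. If both margins are at least $g>0$, Eq. (9) therefore gives
$$\sup_x|\bar b^\beta_\mu(x)-\bar b^\beta_{\mu'}(x)|\le C\|\mu-\mu'\|_{\rm TV}.$$
By Eq. (6) and the singular Gronwall lemma, solutions of Eq. (5) are unique while the margin is positive.

(a) By Thms. 2 and 5, almost every limit path keeps $r_t=0$ and solves Eq. (5) until its margin first vanishes. This gives existence. By uniqueness, that time and the path before it are deterministic and independent of the subsequence. Convergence in probability follows.

(b) For $g\ne0$, the set $\mathrm{LMO}(g)$ is the single point $-\nabla\|\cdot\|_*(g)$. By smoothness and homogeneity, $|\mathrm{lmo}(g)-w'|\le C|g-g'|/|g|$ for every $g'$ and every $w'\in\mathrm{LMO}(g')$.

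Consider two relaxed solutions starting at $\mu_0$, on an interval $[0,T']$ where $r_t\ne0$. The exponential moments from Lemma 2 give
$$\int|v_t-v'_t|\,d\mu_t\le C\,\frac{|r_t-r_t'|}{|r_t|}\int e^{C\langle x\rangle}d\mu_t\le C|r_t-r_t'|.$$
Put $D(t)=|r_t-r_t'|+\|\mu_t-\mu_t'\|_{\rm TV}$. Then $|\dot r_t-\dot r'_t|\le CD(t)$, and Eq. (6) gives $D(t)\le C\int_0^t(t-s)^{-1/2}D(s)\,ds$. So $D=0$.

All limit paths thus agree up to the first zero of $r_t$, if there is one. After it they solve Eq. (5) with positive margin, and so they continue to agree. ∎

## Appendix E. Proof of Thm. 7

The initialization consists of three clusters of neurons. Each of the first two controls one coordinate of the residual. The third has negligible gradients, but normalization gives it unit speed, and it alone moves the test prediction.

**Step 1: construction.** The map $\mathrm{lmo}$ is continuous wherever $\|\cdot\|_*$ is differentiable. By Fubini's theorem, we can choose a plane through the origin in which almost every point has this property. In this plane take $z$ with $\|z\|_*=1$ and a Euclidean unit vector $z'\perp z$. For $M\ge1$, set
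$$z_1=z+z'/M,\qquad z_2=z-z'/M,\qquad x(s)=s\,z/|z|^2+M^2z'.$$
For every $x$, the map $\theta\mapsto J(x)^\top\theta$ is an isomorphism onto the plane. So Asm 1 holds, with derivative bounds uniform in $M$.

For a small $q>0$ to be fixed in Step 3, define
$$a_1=-2q,\quad a_2=3q,\quad\omega_1=\tfrac12,\quad\omega_2=\tfrac14,\qquad\nu_M=\omega_1\delta_{x(a_1-M)}+\omega_2\delta_{x(a_2+M)}+\tfrac14\delta_{x(0)}.$$
At the three atoms, the preactivations $(x\cdot z_1,\,x\cdot z_2,\,x\cdot z)$ are
$$(a_1,\ a_1-2M,\ a_1-M),\qquad(a_2+2M,\ a_2,\ a_2+M),\qquad(M,\,-M,\,0).$$
Put $\ell=\lambda|z|^2$, $w_j=\sigma'(a_j)$ and $p_j=\ell\,\sigma''(a_j)/w_j=-2\ell\tanh a_j$. Then
$$w_j=1+O(q^2),\qquad p_1=4\ell q+O(q^3),\qquad p_2=-6\ell q+O(q^3).$$
We take $q$ small enough that $|p_j|<1$. Along Eq. (5), the test prediction satisfies $\dot f_t=A^\beta(\mu_t)$, where
$$A^\beta(\mu)=\int\big(\sigma'(x\cdot z)\,z\cdot\bar b^\beta_\mu(x)+\ell\,\sigma''(x\cdot z)\big)\,d\mu.$$

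**Step 2: the limit $M\to\infty$.** Take any $\mu_M$ with $W_1(\mu_M,\nu_M)\le1/M$. Under an optimal coupling, all but $M^{-1/2}$ of its mass lies within distance $M^{-1/2}$ of the corresponding atom.

Fix $R$ with $R_1R_2(R_1+R_2)\ne0$. Near the three atoms, $J^\top R/\|J^\top R\|_*$ tends respectively to
$$\operatorname{sgn}(R_1)\,z,\qquad\operatorname{sgn}(R_2)\,z,\qquad\operatorname{sgn}(R_1+R_2)\,z.$$
For the third atom this uses that $\log\sigma'$ is even and Lipschitz. Since $g\cdot\mathrm{lmo}(g)=-\|g\|_*$, the value $z\cdot b(x,R)$ tends to minus the respective sign. Consequently
$$u_{\mu_M}(R)_j\to\omega_jw_j\,(p_j-\operatorname{sgn}R_j),\qquad\lambda K_{\mu_M}\to\ell\operatorname{diag}(\omega_1w_1^2,\ \omega_2w_2^2).\tag{11}$$
Also $\Psi_{\mu_M}(R)\to\sum_j\omega_jw_j(|R_j|-p_jR_j)$, uniformly on the unit circle. So $\gamma(\mu_M)$ has a positive limit.

Let $\tilde\pi^\beta$ be the invariant law for the limiting coefficients in Eq. (11). Its two coordinates are independent. By Eq. (9) with $\pi'=\tilde\pi^\beta$ and dominated convergence, $\pi^\beta_{\mu_M}\to\tilde\pi^\beta$ in total variation. The first two atoms are saturated at the input $z$, while $\sigma'(0)=1$ and $\sigma''(0)=0$. Hence
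$$A^\beta(\mu_M)\to-\tfrac14m_\beta,\qquad m_\beta:=\int\operatorname{sgn}(R_1+R_2)\,d\tilde\pi^\beta.\tag{12}$$

**Step 3: $m_\beta$ changes sign.** For $\beta=0$, the density of $Y=R/\ell$ is proportional to $\exp\sum_j(p_jY_j-|Y_j|)/w_j$. In $L^1$ it equals
$$\tfrac14e^{-|Y_1|-|Y_2|}\,(1+p_1Y_1+p_2Y_2)+O(q^2).$$
Let $L_1,L_2$ be independent standard Laplace variables. By symmetry,
$$m_0=\tfrac12(p_1+p_2)\,\mathbb E|L_1+L_2|+O(q^2)=-\ell q\,\mathbb E|L_1+L_2|+O(q^2).$$
On the other hand, $\sum_j\omega_jw_jp_j=\ell q/2+O(q^3)$. We fix $q$ so small that
$$m_0<0\qquad\text{and}\qquad\sum_j\omega_jw_jp_j>0.$$

For $\beta>0$, the variable $Y=R_j/(\beta\omega_jw_j)$ is stationary for the chain
$$Y\mapsto S(Y)+s\zeta,\qquad S(Y)=Y+p_j-\operatorname{sgn}Y,\qquad s^2=\frac{2\ell}{\beta\omega_j}.$$
We claim that, as $\beta\to\infty$, its law tends to the uniform law on $I=[p_j-1,p_j+1]$.

Modulo $2$, a step adds $p_j+1+s\zeta$ almost surely. This multiplies each nonconstant Fourier coefficient by a number of modulus less than one. Stationarity thus forces $Y$ to be uniform modulo $2$.

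Next, let $\rho=1-|p_j|$ and $D(Y)=\operatorname{dist}(Y,I)$. Checking the two signs of $Y$ gives $D(S(Y))\le(D(Y)-\rho)_+$. Since $\mathbb E|Y|<\infty$ by Lemma 5, stationarity gives $\mathbb ED\le\mathbb E(D-\rho)_++s$, that is,
$$\mathbb E\min\{D(Y),\rho\}\le s\to0.$$
Any weak limit is therefore supported on $I$ and uniform modulo $2$, which proves the claim.

It follows that $(R_1+R_2)/\beta$ converges in law to $\sum_j\omega_jw_j(p_j+U_j)$, where the $U_j$ are independent and uniform on $[-1,1]$. This law is symmetric about a positive number and has a positive density near its center. So $m_{\beta_*}>0$ for some finite $\beta_*$.

**Step 4: conclusion.** The sequence $\mu_M$ in Step 2 was arbitrary. By Eq. (12), there are thus $M$ and $c>0$ such that every $\mu$ with $W_1(\mu,\nu_M)\le1/M$ satisfies
$$\gamma(\mu)\ge c,\qquad A^0(\mu)\ge c,\qquad A^{\beta_*}(\mu)\le-c.$$
By Lemma 2, there is $t_*>0$ such that every controlled curve with $W_1(\mu_0,\nu_M)<1/(2M)$ stays in this ball on $[0,t_*]$.

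Let $\tau=|r(\mu_0)|/c$ and suppose that $\tau<t_*$. By Thm. 2, every limit has zero loss on $[\tau,t_*]$. By Thm. 5, it satisfies $\dot f_t=A^\beta(\mu_t)$ there. Before time $\tau$ we have $|\dot f_t|\le C$. Both inequalities of the theorem therefore hold as soon as $C\tau<c\,(t_*-\tau)$. These conditions on $(\mu_0,y)$ are open, and those on $\tau$ hold when $r(\mu_0)=0$.

If $r(\mu_0)=0$, Cor. 6(a) gives a deterministic limit $\mu^\beta$ on $[0,t_*]$ for each $\beta$. To prove continuity, let $\beta_m\to\beta$. Choose $N_m\to\infty$ and $\eta_m$ such that $|N_m\eta_m-\beta_m|\le1/m$ and
$$\mathbb P\big(W_1(\mu^{N_m}_{t_*},\mu^{\beta_m}_{t_*})>1/m\big)\le1/m.$$
Then $N_m\eta_m\to\beta$, so Cor. 6(a) also gives $\mu^{N_m}_{t_*}\to\mu^\beta_{t_*}$ in probability. Hence $\mu^{\beta_m}_{t_*}\to\mu^\beta_{t_*}$. So $f_{t_*}$ is continuous in $\beta$, and it takes different values at $0$ and $\beta_*$. ∎
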